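# The information capacity of sparse odor representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global inhibition turns the excitations of olfactory receptors into a sparse binary pattern. The information in this pattern is commonly estimated by treating the neurons as independent, which suggests that more receptor types can always make up for fewer active neurons. Here, we determine the actual limit over all linear receptor arrays with sharp thresholds. For Gaussian odor compositions with $d\to\infty$ degrees of freedom and $w=o(d)$ active neurons on average, we obtain the maximal information up to $o(d)$, for every number of receptor types. Globally inhibited arrays attain it. The capacity saturates at a finite number of receptor types, and for $\sqrt d\ll w\ll d$ the optimal firing probability is $\exp[-(1+o(1))\sqrt{d/2}]$. For mixtures of about $s\gg1$ independent ligands with log-normal concentrations, identifying the composition within a small error $\epsilon$ requires of order $\min(s^{1/2}\epsilon^{-2},s^{3/4}\epsilon^{-1})$ active neurons, however many receptor types are available. Global inhibition attains this bound up to a factor that is logarithmic in the fraction of ligands present.

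## I. Introduction

Animals recognize odors over a wide range of intensities. This ability is supported by inhibitory neurons that pool the responses of many receptor types and normalize the signal (Olsen et al., 2010). Strong inhibition leaves only a few output neurons active, which saves energy and provides a compact label for the odor. How sparse can this label be before it stops being informative?

Zwicker (2016) studied this question in a model where linear receptors share a threshold proportional to their mean excitation. Neglecting correlations between channels, he found that $w$ active channels out of $N$ transmit about $w\ln(eN/w)$ nats. He also argued that the channels of an optimal array are equally active. The estimate grows without bound with $N$, so it sets no limit on useful sparsity. However, the same study showed that the activity depends steeply on how uneven the concentrations in an odor are. We find that this second observation limits the first.

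The joint information of threshold neurons is known in several other settings. These include independent random weights with $N$ proportional to the stimulus dimension (Barbier et al., 2019) and optimal populations for a scalar stimulus (Shao et al., 2023). Shevchenko et al. (2023) optimized over all weights, but for the reconstruction error of a linear decoder and odd activation functions. Dasgupta and Tosh (2020) gave approximation guarantees for random sparse expansions of inputs of unit length. In olfaction, arrays have been optimized using approximations of the information (Zwicker et al., 2016) or linear Gaussian responses (Teşileanu et al., 2019). To our knowledge, the maximal information of a sparse threshold code in high dimensions has not been determined.

In this paper, we calculate this maximum for high-dimensional Gaussian odor compositions. For the log-normal mixtures of the original model, we determine how many active channels a given precision requires, up to a logarithmic factor. Both limits hold for arbitrary sensitivities and arbitrary linear lateral inhibition. All proofs are in the Supporting Information (SI).

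## II. Model of the Olfactory System

An odor is a vector $c$ of $N_{\rm L}$ ligand concentrations, with composition $\hat c=c/\sum_ic_i$. In the model of Zwicker (2016), a *globally inhibited array* has sensitivities $S_{ni}\ge0$, inhibition strength $\alpha$, and binary activities

$$a_n=1\iff e_n>\frac\alpha N\sum_{m=1}^Ne_m,\qquad e_n=\sum_iS_{ni}c_i. \tag{1}$$

This is a special case of a *threshold code*, which consists of finitely many channels

$$a_n=1\iff W_n\cdot c>b_n \tag{2}$$

with arbitrary real weights and thresholds. We write $|a|=\sum_na_n$ for the number of active channels and $\bar a_n=P(a_n=1)$ for the mean activity of channel $n$.

For a fixed code, the transmitted information is the entropy $I=H(a)$, which we measure in nats. Treating the channels as independent gives the estimate $I_0=\sum_nh(\bar a_n)$, where $h$ is the binary entropy.

Our constructions use pairs of receptors with sensitivities $1\pm\lambda g_{ni}$. Here, $g_n$ is a Gaussian vector and $\lambda$ is small enough to keep all sensitivities positive. The mean excitation is then $\sum_ic_i$, and for $\alpha=1+\lambda b$ Eq. 1 becomes

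$$a_{n\pm}=1\iff\pm g_n\cdot\hat c>b. \tag{3}$$

We consider two environments.

*Gaussian odors* have composition $\hat c=\hat c_0+BX$. Here, $X$ is a standard Gaussian vector in $\mathbb R^d$, $\hat c_0$ is a fixed composition, and $B$ is any matrix of rank $d$ whose columns sum to zero. This idealizes weak fluctuations with arbitrary correlations and ignores the constraint $\hat c_i\ge0$. In this environment we apply Eq. 2 to $\hat c$, so that the code is concentration-invariant.

*Log-normal odors* contain each ligand independently with probability $p$, so their mean size is $s=pN_{\rm L}$. A ligand that is present has concentration $e^{\kappa z_i}$, with independent standard Gaussian $z_i$. These are the odors of Zwicker (2016) with identically distributed ligands.

## III. Results

### A. Global inhibition attains the capacity of sparse codes

Let $I_{\max}$ be the supremum of $I$ over all threshold codes with at most $N$ channels and $\sum_n\bar a_n\le w$. We allow $N=\infty$, meaning that the number of channels is unrestricted. The capacity depends on the two parameters

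$$\omega=w\sqrt{2/d},\qquad\theta_N=\sqrt{2/d}\,\ln(N/w).$$

**Theorem 1.** *Consider Gaussian odors with $d\to\infty$. Let $w$ and $N$ depend on $d$, with $1\le w<N\le\infty$ and $w=o(d)$. Then*

$$I_{\max}=\frac d2\max_{0\le\theta\le\theta_N}\Psi(\theta)+o(d),\qquad\Psi(\theta)=\mathbb E\ln\left(1+\omega\theta\,e^{\theta Z-\theta^2/2}\right), \tag{4}$$

*where $Z$ is a standard Gaussian variable. Globally inhibited arrays of the form of Eq. 3 attain this value up to $o(d)$. Moreover, every threshold code with $\sum_n\bar a_n=o(d)$ obeys*

$$I\le\frac d2\ln\left(1+\frac{2I_0}d\right)+o(d). \tag{5}$$

Thus, when sensitivities can be chosen freely, specific lateral inhibition has no advantage over global inhibition at this order.

For $\ln(N/w)\ll\sqrt d$, Eq. 4 reduces to

$$I_{\max}=\frac d2\ln\left(1+\frac{2w\ln(N/w)}d\right)+o(d).$$

This is the capacity of $d$ Gaussian channels, with the independent-channel estimate in the role of the signal power. Once $I_0$ is comparable to $d$, a finite fraction of it is redundant, and no choice of sensitivities removes this redundancy.

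### B. Additional receptor types eventually stop helping

The variable $\theta$ describes channels that fire with probability about $\exp(-\theta\sqrt{d/2})$. The variable $Z$ describes the fluctuation of $\|X\|^2$, which measures how far an odor lies from the mean composition. Normalizing by the total excitation does not remove this fluctuation, and an odor activates about $we^{\theta Z-\theta^2/2}$ channels. For large $\theta$, the activity is therefore spent on a few unusual odors.

The function $\Psi$ has a single maximum, at some $\theta_{\rm opt}(\omega)>1$, see SI. Consequently, the leading term of the capacity is constant for $N\ge w\exp(\theta_{\rm opt}\sqrt{d/2})$. For $\sqrt d\ll w\ll d$, we have $\theta_{\rm opt}\to1$ and the plateau is

$$I_{\max}=\frac d4\ln\frac{2w^2}{e\,d}+o(d).$$

### C. Optimal arrays have a single level of sparsity

One might expect a mixture of dense and sparse channels to cope better with the fluctuating activity. In fact, optimal arrays must be homogeneous on a logarithmic scale.

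**Corollary.** *In Theorem 1, let $N=\infty$ and $\omega\to\omega_\infty\in(0,\infty]$. Then $\theta_{\rm opt}$ has a finite limit $\theta_\infty$, which equals $1$ if $\omega_\infty=\infty$. Consider codes with $\sum_n\bar a_n\le w$ and $I\ge I_{\max}-o(d)$. For every $\delta>0$, the channels with*

$$\left|\sqrt{2/d}\,\ln(1/\bar a_n)-\theta_\infty\right|\le\delta$$

*have total mean activity $(1-o(1))w$.*

This establishes a form of the equal-activity principle of Zwicker (2016) for the full joint entropy. It also fixes the common activity level.

### D. Precise identification requires many active channels

We next turn to log-normal odors. A decoder receives $a$ and returns a unit vector $\hat x(a)$ that estimates $x=c/\|c\|$, where $\|\cdot\|$ is the Euclidean norm. Let $w_{\min}$ be the smallest $w$ for which some threshold code and some decoder satisfy

$$P\big(|a|\le w\ \text{ and }\ \|\hat x(a)-x\|\le\epsilon\big)\ge0.99.$$

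Neither the number of channels nor the decoder is restricted. The remaining $1\%$ of odors may activate arbitrarily many channels.

**Theorem 2.** *For every $\kappa>0$ there are positive constants $C,s_0,\epsilon_0$ such that log-normal odors with $0<p\le1$, $s\ge s_0$, and $0<\epsilon\le\epsilon_0$ satisfy*

$$\frac1C\min\left(\frac{s^{1/2}}{\epsilon^2},\frac{s^{3/4}}\epsilon\right)\le w_{\min}\le C\ln\frac ep\;\min\left(\frac{s^{1/2}}{\epsilon^2},\frac{s^{3/4}}\epsilon\right). \tag{6}$$

*The upper bound is attained by a globally inhibited array.*

For fixed $p$ and $\kappa$, the two bounds agree up to a constant. The two regimes meet at $\epsilon=s^{-1/4}$, where about $s$ channels are active.

This scale has a simple origin. Perturbing every concentration at random by a small multiple of $s^{-1/4}$ hardly changes the distribution of odors, so the perturbed odor still has a sparse representation. Yet each active channel survives an unbiased perturbation about half of the time. The representations of such nearby odors must therefore overlap, which limits how specific each channel can be.

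## IV. Discussion

We showed that receptor types can substitute for active neurons only up to a point. An optimal firing probability is usually explained by the cost of maintaining silent neurons (Levy and Baxter, 1996). Here it arises although silent neurons are free, and it is set by the dimension of the stimulus.

The scale $\ln N\sim\sqrt d$ is familiar in convex geometry. Ball (1993) showed that convex sets have Gaussian surface area $O(d^{1/4})$, and Nazarov (2003) attained this order with $e^{\Theta(\sqrt d)}$ random half-spaces; see also De et al. (2024) and Nadimpalli and Pascale (2025). Our arrays use the same kind of random half-spaces. Those works concern the one region in which all channels are silent, whereas our results concern all activity patterns.

The limit depends on how the threshold is set. In a primacy code, the most strongly excited channels are active (Wilson et al., 2017). If the rows of $S$ form an $\epsilon$-net of the non-negative unit vectors, the single most excited channel identifies $x$ within $\epsilon$. Theorem 2 thus separates the two mechanisms: with unlimited receptor types, a rank-based threshold needs one active channel, while a linear threshold needs at least of order $\sqrt s$.

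Our results have several restrictions. Theorem 1 is asymptotic, assumes Gaussian odors, and does not cover dense codes. Theorem 2 leaves a factor $\ln(e/p)$ open. The arrays that attain the bounds have narrowly distributed sensitivities and a precisely set threshold, and we do not claim that they tolerate receptor noise. It would be interesting to determine the capacity with such noise and with saturating receptors.

# Supporting Information

We write $Q(t)=P(Z>t)$. The letter $C$ denotes positive constants that may change between occurrences. They are absolute in Sections S1–S4 and depend only on $\kappa$ in Sections S5 and S6.

## S1. Entropy conditioned on an event

Consider Gaussian odors and discard constant channels. Then $a_n=1$ exactly when $\xi_n=u_n\cdot X>t_n$, for some unit vector $u_n$. Put $\ell_n=\frac12\max(t_n,0)^2$, so that $\bar a_n\le e^{-\ell_n}$.

For an event $E$ determined by $X$, with $P(E)>0$, define $\beta_n=P(E\mid a_n=1)$ and

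$$\Lambda(E)=\frac2d\sum_n\ell_nP(a_n=1\mid E),$$

$$R(E)=\sum_n\bar a_n\beta_n\ln\frac e{\beta_n}+P(E)\ln\frac1{P(E)}+\mathbb E\Big[1_E\,\big|\|X\|^2-d\big|\Big].$$

**Lemma 1.** *For $0<\eta<1$,*

$$H(a\mid E)\le\frac d2\big[\ln(1+\Lambda(E))+3\eta\big]+\frac C{\eta^2}\frac{R(E)}{P(E)}.$$

The proof uses the entropy power inequality (Stam, 1959), in the way it is used to derive the dimensional logarithmic Sobolev inequality. It states that the differential entropy $\mathsf h$ of independent vectors in $\mathbb R^d$ obeys $e^{2\mathsf h(U+V)/d}\ge e^{2\mathsf h(U)/d}+e^{2\mathsf h(V)/d}$.

*Proof.* Write $\Lambda=\Lambda(E)$, $v=\eta/(1+\Lambda)$, and $u=v/(1-v)$. Let $Y=X+\sqrt u\,G$, with $G$ an independent standard Gaussian vector. The activity patterns divide $E$ into cells $K$. We bound the average of

$$\psi(K)=\mathbb E[-\ln P(K\mid Y)\mid K]$$

from both sides.

*Lower bound.* Put $\sigma=-\ln P(K)$ and $\Delta=\mathbb E[\|X\|^2-d\mid K]$. The Gaussian density and Bayes' rule give

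$$\mathsf h(X\mid K)=\frac d2\ln(2\pi e)-\sigma+\frac\Delta2,$$

$$\psi(K)=\sigma+\mathsf h(Y\mid K)-\frac d2\ln\big(2\pi e(1+u)\big)-\frac{(1-v)\Delta}2.$$

The entropy power inequality then implies

$$\psi(K)\ge\frac d2\ln\Big[(1-v)e^{\Delta/d}+ve^{2\sigma/d}\Big]-\frac{(1-v)\Delta}2\ge\frac d2F(2\sigma/d)-|\Delta|,$$

where $F(y)=\ln(1-v+ve^y)$ is increasing and convex. Let $\bar\psi$ be the average of $\psi(K)$ with weights $P(K\mid E)$. The average of $\sigma$ is at least $H(a\mid E)$, so

$$\bar\psi\ge\frac d2F\big(2H(a\mid E)/d\big)-\frac{R(E)}{P(E)}. \tag{S1}$$

*Upper bound.* Factor $P(K\mid Y)=P(E\mid Y)P(a\mid E,Y)$. Concavity of $-x\ln x$ and subadditivity of entropy give

$$\bar\psi\le-\ln P(E)+\sum_nH(a_n\mid Y,E).$$

Let $r_n=P(a_n=1\mid Y)$. We bound $P(E)H(a_n\mid Y,E)$ by the cross entropy of the predictor that assigns probability $\beta_nr_n$ to $a_n=1$.

Since $-\ln(1-\beta r)\le-\beta\ln(1-r)$, the outcome $a_n=0$ contributes at most

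$$\beta_n\,\mathbb E[-(1-r_n)\ln(1-r_n)]\le\beta_n\bar a_n.$$

For the outcome $a_n=1$, put $g=u_n\cdot G$. Given $Y$, the variable $\xi_n$ is Gaussian with mean $(1-v)u_n\cdot Y$ and variance $v$. Hence $r_n\ge Q(\sqrt{2v\ell_n}+|g|)$ whenever $\xi_n>t_n$. Using $-\ln Q(y)\le\frac12(y+1)^2+1$ for $y\ge0$, we find

$$-\ln r_n\le(1+\eta)v\ell_n+(|g|+1)^2/\eta+1.$$

Since $g$ is independent of $X$, this outcome contributes at most $\bar a_n\beta_n[(1+\eta)v\ell_n+C/\eta-\ln\beta_n]$.

Combining these bounds with Eq. S1 gives

$$F\big(2H(a\mid E)/d\big)\le x_0+\frac{C\,R(E)}{\eta\,d\,P(E)},\qquad x_0=(1+\eta)v\Lambda\le2\eta.$$

The inverse $F^{-1}(x)=\ln[1+(e^x-1)/v]$ is concave. At $x_0$, its value is at most $\ln(1+\Lambda)+3\eta$ and its slope is at most $e^2/(v+x_0)\le e^2/\eta$. This proves the lemma. ∎

For $E=\mathbb R^d$, we have $\Lambda\le2I_0/d$ and $R\le\sum_n\bar a_n+\sqrt{2d}$. Letting $d\to\infty$ and then $\eta\to0$ proves Eq. 5.

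## S2. Optimal distribution of thresholds

Let $\Lambda_\theta(z)=\omega\theta e^{\theta z-\theta^2/2}$. For a finite measure $\nu$, let $\Lambda_\nu=\int\Lambda_\theta\,d\nu(\theta)$.

**Lemma 2.** *The derivative $\Psi'$ has exactly one zero $\theta_{\rm opt}$, which maximizes $\Psi$. It exceeds $1$, stays bounded when $\omega$ is bounded away from zero, and tends to $1$ as $\omega\to\infty$.*

*Put $\theta_*=\min(\theta_{\rm opt},\theta_N)$ and $\Gamma(\theta)=\mathbb E[\Lambda_\theta(Z)/(1+\Lambda_{\theta_*}(Z))]$. Then $\Gamma$ is strictly log-concave, its maximum on $[0,\theta_N]$ is $\Gamma(\theta_*)\le1$, and*

$$\mathbb E\ln(1+\Lambda_\nu(Z))\le\Psi(\theta_*)+\int\Gamma\,d\nu-\Gamma(\theta_*). \tag{S2}$$

*Proof.* With $q=\Lambda_\theta/(1+\Lambda_\theta)$, Gaussian integration by parts gives

$$\Psi'(\theta)=\theta^{-1}\mathbb Eq-\theta\,\mathbb Eq^2, \tag{S3}$$

which is positive for $0<\theta\le1$.

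Put $V_\theta=\Lambda_\theta/\omega$, and note that $V_\theta(z)\le\min(\theta,1)\,e^{(|z|+1)^2/2}$. For $\omega\ge\omega_0$, monotonicity in $\omega$ gives

$$\frac{1+\omega V_\theta}{1+\omega V_1}\le\max\left(\frac{1+\omega_0V_\theta}{1+\omega_0V_1},\frac{V_\theta}{V_1}\right).$$

The logarithm of the right side is at most $C(1+z^2)$ and has a negative limit as $\theta\to\infty$. By Fatou's lemma, $\Psi(\theta)<\Psi(1)$ for all large $\theta$, uniformly in $\omega\ge\omega_0$. A maximizer therefore exists and is bounded. As $\omega\to\infty$, we have $q\to1$ there, and Eq. S3 forces the maximizer to $1$.

Now define $\Gamma$ with an arbitrary reference point $\theta_0>0$ in place of $\theta_*$. Equation S2 is the tangent inequality for the logarithm, so it holds for any reference point. A shift of the Gaussian gives

$$\Gamma(\theta)=\omega\theta\;\mathbb E\frac1{1+\Lambda_{\theta_0}(Z+\theta)}.$$

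The expectation is a convolution of log-concave functions and is thus log-concave (Prékopa, 1973). The factor $\theta$ makes $\Gamma$ strictly log-concave. Also, $\Gamma'(\theta_0)=\Psi'(\theta_0)$.

If $\Psi'(\theta_0)=0$, then $\theta_0$ is the strict maximizer of $\Gamma$, and by Eq. S2 with a point mass it is the strict maximizer of $\Psi$. The zero is therefore unique. If $\theta_0=\theta_N<\theta_{\rm opt}$, then $\Gamma'(\theta_0)>0$, so $\Gamma$ increases on $[0,\theta_N]$. ∎

## S3. Upper bound on the information

Define

$$Z_d=\frac{\|X\|^2-d}{\sqrt{2d}},\qquad\theta_n=\ell_n\sqrt{2/d},\qquad\vartheta=\min(1,\theta_N),\qquad\bar\Lambda=1+\omega\vartheta.$$

Then

$$P(E)\Lambda(E)=\sqrt{2/d}\,\sum_n\bar a_n\theta_nP(E\mid a_n=1). \tag{S4}$$

All error terms below are uniform over the admissible codes.

*The number of channels limits the thresholds.* Let $\tilde\theta_n=\min(\theta_n,\theta_N)$. Since $\ell_n\le-\ln\bar a_n$ and $x\ln_+(y/x)\le y$,

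$$\sqrt{2/d}\,\sum_n\bar a_n(\theta_n-\tilde\theta_n)\le\frac2d\sum_n\bar a_n\ln_+\frac w{N\bar a_n}\le\frac{2w}d=o(1). \tag{S5}$$

For $N=\infty$ the left side vanishes. In particular, $\sqrt{2/d}\sum_n\bar a_n\min(\theta_n,1)\le\bar\Lambda$ for large $d$. Let $\nu$ be the measure with mass $\bar a_n/w$ at each $\tilde\theta_n$. Its total mass is at most $1$.

*An active channel shifts the radius.* Given $a_n=1$, the variable $\xi_n^2-2\ell_n$ is non-negative and exceeds $y$ with probability at most $2e^{-y/2}$. The other $d-1$ coordinates of $X$ are unaffected. Hence $Z_d-\theta_n$ has a bounded conditional second moment, and its conditional distribution function converges to that of $Z$, uniformly in $t_n$.

By Chebyshev's inequality, $P(Z_d\le k\mid a_n=1)\le C/\theta_n^2$ when $\theta_n\ge2k$. Thus, for $k\ge1$,

$$\theta_nP(Z_d\le k\mid a_n=1)\le Ck\min(\theta_n,1). \tag{S6}$$

*Division into shells.* Fix a large integer $J$. Let $E_1,\dots,E_J$ be the events that $Z_d$ lies in consecutive intervals of probability $1/J$. These intervals converge to the corresponding intervals $B_1,\dots,B_J$ for $Z$. For $j<J$, the uniform convergence and the Chebyshev bound give

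$$\theta_nP(E_j\mid a_n=1)=\theta_nP(Z+\theta_n\in B_j)+o(1)\min(\theta_n,1).$$

The function $\theta P(Z+\theta\in B_j)$ is Lipschitz on $\theta\ge0$. Equations S4 and S5 therefore yield

$$\Lambda(E_j)=\mathbb E[\Lambda_\nu(Z)\mid Z\in B_j]+o(\bar\Lambda).$$

Put $\Lambda^+=\Lambda_\nu+\Lambda_\vartheta/J$. This function is increasing and satisfies

$$1+\Lambda^+(z)\ge\bar\Lambda e^{-|z|-1/2}/J. \tag{S7}$$

Consequently, for $j<J$,

$$\frac1J\ln(1+\Lambda(E_j))\le\mathbb E\big[1_{Z\in B_{j+1}}\ln(1+\Lambda^+(Z))\big]+o(1). \tag{S8}$$

We split the outer event further into $E'_k=E_J\cap\{k-1<Z_d\le k\}$, with probabilities $\pi_k\le(k-1)^{-2}$. Equations S4 and S6 give $\Lambda(E'_k)\le Ck\bar\Lambda/\pi_k$. Hence

$$\sum_k\pi_k\ln(1+\Lambda(E'_k))\le\frac{\ln\bar\Lambda}J+\sum_k\pi_k\ln\frac{Ck}{\pi_k}\le\mathbb E\big[1_{Z\in B_1}\ln(1+\Lambda^+(Z))\big]+\delta_J, \tag{S9}$$

where $\delta_J\to0$ as $J\to\infty$. The last step uses Eq. S7 and the fact that only large $k$ occur when $J$ is large.

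*Summation.* Let $\mathcal J$ be the index of the shell, among the $E_j$ with $j<J$ and the $E'_k$, that contains $X$. An integer variable of bounded variance has bounded entropy. Thus $H(\mathcal J)$ and all $H(\mathcal J\mid a_n=1)$ are at most $\ln J+C$. The remainders of Lemma 1 sum to at most

$$\sum_n\bar a_n\big[1+H(\mathcal J\mid a_n=1)\big]+H(\mathcal J)+\sqrt{2d}=o(d).$$

We apply Lemma 1 to every shell in $I\le H(\mathcal J)+H(a\mid\mathcal J)$. Equations S8, S9, and S2 then give

$$\frac{2I}d\le\Psi(\theta_*)-\left[\Gamma(\theta_*)-\int\Gamma\,d\nu\right]+\frac1J+\delta_J+3\eta+o(1). \tag{S10}$$

The bracket is non-negative. Letting $d\to\infty$, and then $J\to\infty$ and $\eta\to0$, proves the upper bound in Eq. 4.

## S4. Arrays that attain the capacity

By passing to subsequences, we may assume that $\omega\vartheta$ either tends to zero or is bounded away from zero. In the first case, the bound on $V_\theta$ in Section S2 gives $\Psi(\theta_*)\to0$, and there is nothing to prove.

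In the second case, $w$ is at least of order $\sqrt d$ and $\theta_*$ is bounded. Put $\ell=\theta_*\sqrt{d/2}$. Then $we^\ell\le N$, and $\ell\ge\omega\vartheta\,d/(2w)\to\infty$. Let

$$t^2=2(\ell-\sqrt\ell),\qquad\theta=t^2/\sqrt{2d}=(1+o(1))\theta_*.$$

We use $M$ pairs of channels $\pm g_n\cdot X>t\sqrt d$, with independent standard Gaussian $g_n\in\mathbb R^d$. Since $\hat c_0$ is not in the column space of $B$, each $g_n\cdot X$ is a linear function of $\hat c$. The array thus has the form of Eq. 3.

*Activity.* Given $X$, a channel is active with probability $Q(t')$, where $t'=t\sqrt d/\|X\|$. We have $(t^2-t'^2)/2=\theta Z_d/(1+Z_d\sqrt{2/d})$. Moreover, $Q(y)e^{y^2/2}$ decreases and $yQ(y)e^{y^2/2}$ increases for $y>0$. It follows that

$$Q(t')/Q(t)=(1+o(1))e^{\theta Z_d}\quad\text{uniformly for }|Z_d|\le(\ln d)^{2/3}.$$

Everywhere, this ratio is at most $\max(1,\|X\|/\sqrt d)\,e^{\theta Z_d}$, which has a bounded second moment. Hence $\bar a=\mathbb EQ(t')=(1+o(1))Q(t)e^{\theta^2/2}$, which exceeds $e^{-\ell}$ for large $d$.

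Take $M=\lfloor(w-w^{2/3})/(2\bar a)\rfloor$, so that $2M\le N$. The mean activity of the realized array is a sum of independent terms in $[0,1]$. It exceeds $w$ with probability at most $w^{-1/3}$.

Given $X$ in the window above, $k=|a|$ is binomial with mean $(1+o(1))we^{\theta Z_d-\theta^2/2}\ge d^{1/3}$. By Chebyshev's inequality, outside an event of probability $o(1/\ln d)$, the array is admissible, $Z_d$ lies in the window, and

$$kt^2/d=(1+o(1))\Lambda_\theta(Z_d).$$

*Information.* Let $T(a)$ be the sum of the signed vectors $\pm g_n$ of the active channels. Its component along $X$ is at least $kt'$. Given $X$ and $a$, its orthogonal component is Gaussian with variance $k$ in each direction. Except with probability $O(d^{-1/2})$, the angle $\phi$ between $T$ and $X$ therefore obeys $\tan^2\phi\le(1+d^{-1/4})^2d/(kt^2)$. Thus

$$\sin^2\phi\le D(a):=\frac{(1+d^{-1/4})^2}{1+|a|t^2/d}.$$

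Let $K(a)$ be the cone of vectors that form such an acute angle with $T(a)$, or all of $\mathbb R^d$ if $D(a)\ge1$. Its Gaussian measure is at most $D(a)^{(d-1)/2}$.

For a fixed array, summing over patterns shows that the event $\{X\in K(a),\ P(a)>d\,D(a)^{(d-1)/2}\}$ has probability at most $1/d$. Outside an event of total probability $o(1/\ln d)$, we therefore have an admissible array and

$$-\ln P(a)\ge\frac d2\ln(1+\Lambda_\theta(Z_d))-o(d).$$

The function $\ln(1+\Lambda_\theta(z))$ is $\theta$-Lipschitz and of size $O(\ln d+|z|)$. Hence removing the exceptional event, and replacing $Z_d$ by $Z$, changes its mean by $o(1)$. Also $\Psi(\theta)=\Psi(\theta_*)+o(1)$, because $\mathbb E|\ln\Lambda_\theta-\ln\Lambda_{\theta_*}|\to0$. Averaging shows that some admissible array has $I\ge\frac d2\Psi(\theta_*)-o(d)$. This completes the proof of Theorem 1. ∎

*Proof of the Corollary.* For finite $\omega_\infty$, each limit point of $\theta_{\rm opt}$ is a zero of Eq. S3 at $\omega_\infty$, and this zero is unique. The infinite case is part of Lemma 2. The functions $\Gamma$ then converge pointwise to a strictly log-concave function with its maximum at $\theta_\infty$. For $\omega_\infty=\infty$, this limit is $\theta e^{1-\theta}$.

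Since each $\Gamma$ is unimodal, $\Gamma(\theta_*)-\Gamma(\theta)$ stays bounded away from zero outside any neighborhood of $\theta_\infty$. For near-optimal codes, the bracket in Eq. S10 tends to zero, so $\nu$ converges to a unit mass at $\theta_\infty$. Finally, $-\ln\bar a_n=\ell_n+O(1+\sqrt{\ell_n})$, which gives the claim. ∎

## S5. Lower bound for log-normal odors

Suppose a code and a decoder satisfy the definition of $w_{\min}$ with budget $w$, and let $s$ be large. By averaging, we can fix the set of ligands present, of size $d\in[s/2,2s]$, such that $c=e^{\kappa z}\in\mathbb R^d$ lies with probability at least $0.989$ in

$$\Omega=\big\{c>0:\ |a(c)|\le w,\ \ \|\hat x(a(c))-c/\|c\|\|\le\epsilon,\ \ \|c\|\le2e^{\kappa^2}\sqrt d\big\}.$$

Products and exponentials of vectors are taken coordinatewise. The letters $g,y,z,z''$ denote independent standard Gaussian vectors. Put $\tau=\tau_0d^{-1/4}$ and $r=K_0\epsilon$, where $\tau_0$ is small and $K_0$ is large, both depending only on $\kappa$. We take $\epsilon_0\le\kappa/K_0$.

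**Lemma 3.** *The vectors $c\,e^{\tau g-\tau^2/2}$ and $c(1+\tau'g)$, for any $0\le\tau'\le2\tau$, each lie in $\Omega$ with probability at least $0.988$.*

*Proof.* Condition on $|\tau g_i|\le1/4$ for all $i$, which fails with probability $o(1)$. Each $\ln c_i$ is then shifted by an independent bounded variable $\zeta$, with $\mathbb E\zeta$ and $\mathbb E\zeta^2$ both $O(\tau^2)$. With $\zeta'$ an independent copy, the $\chi^2$-divergence from the unshifted law is $\mathbb Ee^{\zeta\zeta'/\kappa^2}-1\le C\tau^4$. For all $d$ coordinates together, it is at most $e^{C\tau_0^4}-1$. The total variation distance is thus below $0.001$. ∎

**Lemma 4.** *Let $\tilde c$ have independent coordinates given some side information $Y$. Suppose that, with probability at least $0.99$, at least $d/3$ of their conditional densities are bounded by $e^{\kappa^2}/r$. Let $A$ be a finite-valued variable such that, with probability at least $0.6$, $\tilde c\in\Omega$ and a fixed function of $(A,Y)$ equals $a(\tilde c)$. Then $H(A\mid Y)\ge d/4$.*

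*Proof.* If independent coordinates have densities bounded by $L$, every rank-$j$ orthogonal projection has density at most $(CL)^j$ (Rudelson and Vershynin, 2015).

For given $(A,Y)$, success places $\tilde c$ within $C\epsilon\sqrt d$ of a known line. Project onto a subspace of the good coordinates that is orthogonal to this line and has dimension $j=\lceil d/3\rceil-1$. Given a good $Y$, the probability of lying that close to any fixed line is at most $(C/K_0)^j\le e^{-d}$.

At most $e^{d/2}$ values of $A$ have conditional probability at least $e^{-d/2}$. Hence $P(A\mid Y)<e^{-d/2}$ holds with probability at least $0.59-e^{-d/2}\ge1/2$. ∎

**Lemma 5.** *Let $z,z'$ be standard Gaussian vectors with correlation $\rho\in(0,1)$. Let $A_n,B_n$ be finitely many measurable sets with $P(z'\in B_n\mid z)\ge2/5$ for all $z\in A_n$. Let $\mathcal G$ be the set of points that lie in at most $m$ of the $B_n$. Then there is a variable $A$, equal either to the list $\{n:z\in A_n\}$ or to an erasure symbol, with*

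$$P(\text{erasure})\le5P(z'\notin\mathcal G),\qquad H(A)\le\ln2+\frac{25m}{1-\rho}.$$

*Proof.* Erase unless $z$ lies in $\mathcal G'=\{z:P(z'\notin\mathcal G\mid z)\le1/5\}$. Markov's inequality gives the first bound.

Put $P_n=P(z\in A_n\cap\mathcal G')$ and $P'_n=P(z'\in B_n\cap\mathcal G)$, so that $\sum_nP'_n\le m$. Gaussian hypercontractivity states that $P(z\in U,z'\in V)\le[P(U)P(V)]^{1/(1+\rho)}$ (Nelson, 1973; O'Donnell, 2014). Thus $P_n/5\le(P_nP'_n)^{1/(1+\rho)}$, which gives $\sum_nP_n^\rho\le25m$.

The claim follows from $H(A)\le\ln2+\sum_nh(P_n)$ and $h(x)\le x\ln(e/x)\le x^\rho/(1-\rho)$. ∎

*Coarse precision, $r\ge\tau/2$.* Represent the odor as $c=Ye^{rz}$ with $Y=\exp(\sqrt{\kappa^2-r^2}\,y)$. The coordinates with $Y_i\ge1$ satisfy the density condition of Lemma 4.

Let $c'=c\,e^{\tau g-\tau^2/2}$. Given $Y$, it is a function of $z'=(rz+\tau g)/\sqrt{r^2+\tau^2}$. The correlation of $z$ and $z'$ obeys $1-\rho\ge\tau^2/(10r^2)$.

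For a non-constant channel, divide $W_n\cdot(c'-c)$ by $\tau\|W_nc\|$. Given $c$, the result is a standard Gaussian variable plus a remainder with second moment $O(\tau^2)$. An active channel therefore stays active with probability at least $2/5$.

We apply Lemma 5 given $Y$, with $A_n=\{a_n(c)=1\}$, $B_n=\{a_n(c')=1\}$, and $m=w$. By Lemma 3, the overall erasure probability is at most $0.06$. Lemma 4 gives

$$d/4\le\ln2+250\,w\,r^2/\tau^2,$$

and hence $w\ge s^{1/2}/(C\epsilon^2)$.

*Fine precision, $\delta=r/\tau<1/2$.* Replace the odor by $\tilde c=c(1+\tau X)$, where $X=\sqrt{1-\delta^2}\,y+\delta z$ is independent of $c$. Write $a[X]=a(c(1+\tau X))$. Given $c$, this is a threshold code in $X$. Define

$$X'=X+\delta g,\qquad X''=\sqrt{1-\delta^2}\,y+\sqrt2\,\delta z''.$$

We first show that $a[X']$ and $a[X'']$ differ in few channels, adapting the rotation argument of Kane (2010). Let $U(\psi)=U_1\cos\psi+U_2\sin\psi$, where $U_1,U_2$ are independent centered Gaussian vectors with variance $1+\delta^2$ in each direction. The pair $(X',X'')$ has the law of $(U(0),U(\phi))$ with $\phi=2\arctan\delta$.

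Let $L$ count the channels that are active somewhere on the ellipse $U(\psi)$. The ellipse lies in the parallelogram with corners $\pm U_1\pm U_2$, so each such channel is active at a corner. Lemma 3 gives $P(L>4w)\le0.048$.

Each channel switches at most twice along the ellipse. Both $L$ and the law of $U$ are invariant under shifts of $\psi$. Averaging over $\psi$ shows that the Hamming distance $\mathcal D$ between $a[X']$ and $a[X'']$ obeys

$$\mathbb E[\mathcal D\,1_{L\le4w}]\le8w\,\frac\phi{2\pi}\le3w\delta.$$

Hence $P(\mathcal D>300w\delta)\le0.06$.

Now take $Y=(c,y,z'')$, which determines $a[X'']$. Given $Y$, the vector $X'$ is a function of $z'=(z+g)/\sqrt2$. Set

$$A_n=\{a_n[X]\ne a_n[X'']\},\qquad B_n=\{a_n[X']\ne a_n[X'']\}.$$

A symmetric perturbation keeps a point in a half-space with probability at least $1/2$. Lemma 5 thus applies with $\rho=2^{-1/2}$ and $m=300w\delta$, and the overall erasure probability is at most $0.3$.

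Unless it is erased, $A$ determines $a[X]$ given $Y$. The coordinates of $\tilde c$ are conditionally independent Gaussians with standard deviations $c_ir$, so those with $c_i\ge1$ satisfy the density condition. Lemma 4 gives $d/4\le\ln2+Cw\delta$, and hence $w\ge s^{3/4}/(C\epsilon)$.

Either case implies the lower bound in Eq. 6.

## S6. Decoding log-normal odors

We use Eq. 3 with standard Gaussian $g_n\in\mathbb R^{N_{\rm L}}$, $b=e^{\kappa^2/2}s^{-1/4}$, and $M=\lceil k/Q(s^{1/4})\rceil$ pairs, where $k$ is chosen below. By adjusting constants, each probabilistic statement in this section holds with probability at least $0.999$.

By Chebyshev's inequality, $x$ has at most $2s$ non-zero entries and $\sum_ix_i=e^{-\kappa^2/2}\sqrt s\,[1+O(s^{-1/2})]$. Fix such an $x$ and write $g_n=\xi_nx+h_n$ with $h_n\perp x$. A channel is active when $\pm\xi_n>t$, where

$$t=b\sum_ix_i=s^{1/4}+O(s^{-1/4}).$$

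Thus $Q(t)$ is within a constant factor of $Q(s^{1/4})$. Consequently, $|a|\le Ck$, and at least $k/C$ of the $+$ channels are active. The vectors $h_n$ are independent of all the $\xi_n$.

Let $\|h\|_*$ be the supremum of $h\cdot v$ over unit vectors $v$ with at most $4s$ non-zero entries. The Gaussian width bound for sparse vectors gives $\mathbb E\|h_n\|_*\le C\sqrt D$, with $D=s\ln(e/p)$ (Plan and Vershynin, 2013).

*Coarse precision.* We use the correlation decoder of Plan and Vershynin (2013). The sum of the $g_n$ over the $m$ active $+$ channels is $T=\mu x+\sqrt m\,h$, where $\mu\ge mt$ and $h$ is distributed like $h_n$.

Let $\hat x$ maximize $T\cdot\hat x$ over unit vectors with at most $2s$ non-zero entries. From $T\cdot(\hat x-x)\ge0$, we obtain

$$\|\hat x-x\|\le\frac{2\|h\|_*}{t\sqrt m}\le C\sqrt{\frac D{k\sqrt s}}.$$

Hence $k=CD/(\sqrt s\,\epsilon^2)$ suffices.

*Fine precision, $\epsilon\le s^{-1/4}$.* We use consistent reconstruction (Jacques et al., 2013). The decoder picks a non-zero $y\ge0$, with at most $2s$ non-zero entries, that produces the observed pattern. It returns $y/\|y\|$.

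Consider the two groups of indices with $\xi_n\in(t-\epsilon,t]$ and with $\xi_n\in(t,t+\epsilon]$. Each has $m\ge k\epsilon s^{1/4}/C$ members. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991) give, within either group,

$$\mathbb E\sup_v\left|\frac1m\sum_n(h_n\cdot v-1)_+-\mathbb E(Z-1)_+\right|\le C\sqrt{D/m},$$

where $v$ ranges over unit vectors orthogonal to $x$ with at most $4s$ non-zero entries. Take $k=CD/(\epsilon s^{1/4})$ with a large constant. Then, for every such $v$, each group contains an index with $h_n\cdot v>1$.

Rescale $y$ so that $\sum_iy_i=\sum_ix_i$. This preserves its pattern and gives it the threshold $t$. Write $y=\beta x+v$ with $v\perp x$, and suppose that $\|v\|\ge\epsilon$.

- If $\beta\ge1$, the first group has an index with $h_n\cdot v>\epsilon$. Its $+$ channel is active for $y$ but silent for $x$.
- If $\beta<1$, the second group has an index with $h_n\cdot v<-\epsilon$. Its $+$ channel is silent for $y$ but active for $x$.

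Both cases contradict the choice of $y$, so $\|v\|<\epsilon$. Since $\beta\ge0$ and $\|y\|\ge\sum_ix_i/\sqrt{2s}\ge1/C$, the error is at most $C\epsilon$. Replacing $\epsilon$ by $\epsilon/C$ only changes the constant in $k$.

In both regimes, the total failure probability over odors and arrays is below $0.01$. Some fixed array therefore succeeds, which completes the proof of Theorem 2. ∎
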